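# Optimal Learning Rates over Convex Classes under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression when the noise variance is bounded only on average over the inputs. The input distribution is arbitrary but known, and the regression function lies in a bounded convex subset of $L^2$. We determine the minimax risk, up to logarithmic factors, for every such class and every sample size. It is governed by the $L^2$ entropy of $L^1$ neighborhoods, whereas the classical theory uses $L^2$ neighborhoods. The theorem allows any Hilbert norm as the loss. For classes bounded in $L^q$ it also covers noise whose conditional standard deviation lies in $L^q$, $2\le q\le\infty$. As applications we find the optimal exponents for multivariate monotone functions and shallow ReLU networks under finite variance and uniform inputs. Both are smaller than under Gaussian noise. We also show that convexity cannot be weakened to star-shapedness.

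**Keywords:** regression, finite variance, minimax risk, covering numbers, convex class, learning rate.

## 1 Introduction

Consider a sample $z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from a distribution $\rho$ on $X\times\mathbb R$, where $X$ is a measurable space. Denote the marginal on $X$ by $\mu$ and the norm of $L^p(\mu)$ by $\|\cdot\|_p$, and put
$$f_\rho(x)=\mathbb E(y\mid x),\qquad s_\rho(x)^2=\operatorname{Var}(y\mid x).$$
Sun and Wu [18] proved learning rates for regularized least squares in a very general setting. Their hypothesis space may have infinite uniform covering numbers, and their only condition on the noise is
$$\int (y-f_\rho(x))^2\,d\rho=\|s_\rho\|_2^2\le\sigma^2. \tag{1.1}$$
This raises a basic question. Which notion of capacity decides how fast a class $F$ can be learned under (1.1)?

For Gaussian noise of constant variance the answer is local entropy, which counts the small $L^2$ balls needed to cover an $L^2$ neighborhood in $F$. This theory comes from Le Cam [11], Birgé [2] and Yang and Barron [19], and it now extends to bounded star-shaped classes [17]. Optimal rates are also known for heavy-tailed noise when the *conditional* variance is bounded; see [10, 12, 13].

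Condition (1.1) is different because the noise may concentrate where the functions of $F$ disagree. Han and Wellner [8] showed that such noise can slow down least squares. Li and Neykov [12] gave an example in which the local entropy formula fails under (1.1). Risk bounds for heteroscedastic noise and the absolute loss appear in [1]. To our knowledge, no formula has been found that replaces local entropy for general classes. We give one here.

Fix $2\le q\le\infty$ and define $p\in[1,2]$ by
$$\frac1p=\frac12+\frac1q .$$
The main case is $q=2$, $p=1$. Let $A$ be a linear map from the span of $F$ into a Hilbert space $(\mathcal G,\|\cdot\|)$. The usual $L^2$ loss corresponds to $A=I$. The minimax risk is
$$\mathcal R_m=\inf_{\hat a}\ \sup\Big\{\mathbb E\|\hat a(z)-Af_\rho\|^2:\ \rho_X=\mu,\ f_\rho\in F,\ \|s_\rho\|_q\le\sigma\Big\}.$$
The infimum is over all measurable estimators. They may depend on $\mu$, $F$, $A$, $q$ and $\sigma$.

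For $S\subset\mathcal G$, let $e_k(S)$ be the infimum of the radii at which $2^k$ closed balls cover $S$. Define
$$F(f_0,\delta)=\{f\in F:\|f-f_0\|_p\le\delta\},\qquad 
\varepsilon_m=\sup_{f_0\in F}\ \max_{1\le k\le m}\ e_k\Big(A\,F\big(f_0,\sigma\sqrt{k/m}\big)\Big). \tag{1.2}$$

**Theorem 1.1.** *Let $\mu$ be any probability measure, and let $F$ be a nonempty convex set with $\|f\|_q\le\sigma$ for all $f\in F$. There are absolute constants $c,C>0$ such that for every $m\ge1$,*
$$\frac{c\,\varepsilon_m^2}{\log_2(2m)}\ \le\ \mathcal R_m\ \le\ C\,\varepsilon_m^2\,\log_2^2(2m).$$
*If only $\|f\|_q\le D\sigma$ with $D\ge1$, the same holds with $c/D^2$ and $CD^2$.*

The proof is in Section 4. The theorem applies to the source condition classes $\{L_K^rg:\|g\|_2\le R\}$ of [18], where $L_K$ is the integral operator of the kernel. For $r\ge\frac12$, the square root isomorphism of [18] shows that $A=L_K^{-1/2}$ gives the error in the RKHS norm. But $F$ need not come from a kernel, and in Section 5 we prove the following.

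**Claim 1:** Condition (1.1) changes the optimal exponent for standard classes. With uniform inputs and squared $L^2$ loss, the rates up to logarithmic factors are as follows.

| Class | Gaussian noise (known) | Condition (1.1) |
|---|---|---|
| Bounded monotone functions on $[0,1]^d$, $d\ge2$ | $m^{-1/d}$ [7] | $m^{-1/(d+1)}$ |
| Convex hull of ReLU units on the ball of $\mathbb R^d$ | $m^{-(d+3)/(2d+3)}$ [14] | $m^{-(d+2)/(2d+2)}$ |

The difficulty in the upper bound is that the data separate functions in one norm while the loss is measured in another. Also, the neighborhoods in (1.2) with small $k$ are usually much too small to be located from the data. We therefore give the learner a hint about $f_\rho$ and then remove it gradually. Each block of new samples allows the hint to be halved in length, at a small cost in accuracy. This works because posterior means stay in $F$.

**Claim 2:** Apart from boundedness, convexity is the only structure needed. In contrast with the classical theory, it cannot be replaced by star-shapedness.

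Several ingredients have earlier sources. The term $k=1$ in (1.2) is a modulus of continuity, which is known to govern real-valued affine functionals on convex models [4, 16]. Bounding predictive distributions by the chain rule for information is the device of [19]. Lower bounds built from rare large outputs are familiar in mean estimation [3].

We do not claim that the powers of the logarithm are sharp. For $q=\infty$ and $A=I$, the earlier results cited above avoid them. We do not treat unknown marginals or computational cost.

## 2 Localized entropy numbers

Until the end of Section 4 we assume the hypotheses of Theorem 1.1 with $D=1$, except where stated otherwise. Write $t=\sigma/\sqrt m$. In this section $\varepsilon$ is any number larger than $\varepsilon_m$.

**Lemma 2.1.** *Let $f_0\in F$.*

*(i) For $\lambda\ge1$ and $1\le k\le m$, the set $AF(f_0,\lambda t\sqrt k)$ is covered by $2^k$ balls of radius $\lambda\varepsilon$.*

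*(ii) For $f\in F$, $\ \|A(f-f_0)\|\le4\varepsilon\max\{1,\|f-f_0\|_p/t\}$.*

*Proof.* By convexity, $F(f_0,\lambda\delta)-f_0\subset\lambda\,(F(f_0,\delta)-f_0)$. This gives (i). For (ii), take $k=1$ and $\lambda=\max\{1,\|f-f_0\|_p/t\}$. Two balls of radius $\lambda\varepsilon$ cover the segment from $Af_0$ to $Af$, so its length is at most $4\lambda\varepsilon$. $\square$

Shannon entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in bits. The next lemma turns covers into short descriptions of a random function.

**Lemma 2.2.** *Let $g$ be a random element of $F$ taking finitely many values, and let $1\le k\le m$. Put $S=\mathbb E\|g-\mathbb Eg\|_p^2/(t^2k)$. There is a function $V$ of $g$ such that*
$$H(V)\le k+2,\qquad \mathbb E\|Ag-\mathbb E(Ag\mid V)\|^2\le4(1+S)\varepsilon^2. \tag{2.1}$$

*Proof.* Let $f_0=\mathbb Eg\in F$, $\Lambda=\sqrt{1+S}$ and
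$$\lambda=1+\Big\lfloor\frac{\|g-f_0\|_p}{\Lambda t\sqrt k}\Big\rfloor .$$
Then $\mathbb E\lambda^2\le4$ and $\mathbb E\lambda\le2$. Comparing the law of $\lambda$ with the weights $2^{-j}$, $j\ge1$, gives $H(\lambda)\le\mathbb E\lambda\le2$.

For each $j\ge1$, fix a cover of $AF(f_0,j\Lambda t\sqrt k)$ by $2^k$ balls of radius $j\Lambda\varepsilon$. Let $V$ consist of $\lambda$ and the index of a ball in the $\lambda$-th cover that contains $Ag$. Then $H(V)\le k+2$. The conditional mean is at least as accurate in mean square as the center of that ball. Hence the error is at most $\Lambda^2\varepsilon^2\,\mathbb E\lambda^2$. $\square$

The following example proves the second part of Claim 2.

**Example 1.** Let $q=2$, $\sigma=1$, $A=I$, $n=4m^2$ and $M=m^{1/4}$. Let $\mu$ be uniform on $\{1,\dots,n\}$. Define $F$ by the conditions
$$|f(x)|\le\frac1{2M}\quad(x<n),\qquad \frac{f(n)}{\sqrt n}=u(f):=M\int_{x<n}|f|\,d\mu .$$
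This class is star-shaped about $0$ and lies in the unit ball of $L^2$. The functional $u$ is $M$-Lipschitz in $L^1$, so
$$e_k\big(F(f_0,\sqrt{k/m})\big)\le\frac1{2M}+2^{-k}M\sqrt{k/m}\le m^{-1/4}.$$
Thus $\varepsilon_m^2\le m^{-1/2}$.

Now compare two ways of producing data. In the first, $f_\rho=0$ and $y=\pm1/(2M)$ with equal probabilities. In the second, the values $f_\rho(x)=\pm1/(2M)$, $x<n$, receive independent fair signs, and there is no noise.

With probability at least $3/4$, the inputs are distinct and differ from $n$. On this event the two laws of the sample coincide. But $u(f_\rho)=0$ in the first case and $u(f_\rho)\ge3/8$ in the second. Hence $\mathcal R_m\ge\frac34\cdot\frac14\cdot(\frac38)^2>\frac1{40}$, and the upper bound of Theorem 1.1 fails by a power of $m$.

## 3 Properties of the regression model

It is convenient to pass to a convex model with discrete outputs. Let $v_\rho(x)=\mathbb E(y^2\mid x)$. Let $\mathcal Q$ be the set of distributions $\rho$ on $X\times\sigma\mathbb Z$ such that
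$$\rho_X=\mu,\qquad f_\rho\in F,\qquad\|v_\rho\|_{q/2}\le3\sigma^2 .$$
These distributions share one marginal, so $f_\rho$ and $v_\rho$ depend affinely on $\rho$. In particular $\mathcal Q$ is convex.

**Proposition 3.1.** *For $\rho,\rho'\in\mathcal Q$,*
$$\|f_\rho-f_{\rho'}\|_p^2\le12\sigma^2\,\mathrm{KL}(\rho\,\|\,\rho').$$

**Proposition 3.2.** *If $A(F)$ is bounded, then*
$$\mathcal R_m\le\sup_\pi\ \mathbb E\,\|Af_\rho-\mathbb E(Af_\rho\mid z)\|^2 .$$
*Here $\pi$ ranges over the finitely supported priors on $\mathcal Q$, $\rho$ is drawn from $\pi$, and $z$ is drawn from $\rho^m$.*

Both proofs are in the Appendix.

## 4 The minimax risk

We begin with the upper bound.

**Proposition 4.1.** $\mathcal R_m\le1600\,\varepsilon_m^2\log_2^2(2m)$.

*Proof.* We may assume $\varepsilon_m<\infty$. Fix $\varepsilon>\varepsilon_m$. By Lemma 2.1(ii) the set $A(F)$ is bounded, so Proposition 3.2 applies.

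Fix a prior supported on $\rho_1,\dots,\rho_N\in\mathcal Q$. Let $\theta$ be the random index, and put $f_\theta=f_{\rho_\theta}$ and $a=Af_\theta$. Write $z_i=(x_i,y_i)$ and $z^n=(z_1,\dots,z_n)$. Set
$$J=\lfloor\log_2m\rfloor,\qquad b=\Big\lfloor\frac m{J+1}\Big\rfloor\ge\frac m{2(J+1)}.$$

A *hint at time $n$* is given by a partition of $\{1,\dots,N\}$ that depends measurably on $z^n$. Its value $U$ is the block containing $\theta$. Its *length* is $H(U\mid z^n)$, and its *error* is $\mathbb E\|a-\mathbb E(a\mid U,z^n)\|^2$. We must bound the error of the trivial hint at time $m$.

**Step 1. New samples bring the posterior means together in $L^p$.** Let $U$ be a hint at time $n\le m-b$ of length at most $4k$, where $1\le k\le m$. By the chain rule,
$$\sum_{i=n}^{n+b-1}I(U;z_{i+1}\mid z^i)\le H(U\mid z^n)\le4k .$$
Choose a nonrandom $i$ whose term is at most $4k/b$.

The value $U$ is a function of $(\theta,z^i)$. So the law of $z_{i+1}$ given $(U,z^i)$ is the mixture $\mathbb E(\rho_\theta\mid U,z^i)$, while its law given $z^i$ is $\mathbb E(\rho_\theta\mid z^i)$. The chosen term is the expected relative entropy of the first mixture with respect to the second. Both mixtures lie in $\mathcal Q$, and their regression functions are
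$$g=\mathbb E(f_\theta\mid U,z^i)\in F,\qquad f_0=\mathbb E(f_\theta\mid z^i)=\mathbb E(g\mid z^i)\in F .$$
Proposition 3.1 gives
$$\frac{\mathbb E\|g-f_0\|_p^2}{t^2k}\le\frac{48m}b\le96(J+1). \tag{4.1}$$
Moreover, $\mathbb E\|a-Ag\|^2$ is at most the error of $U$, because $Ag$ conditions on more data.

**Step 2. The hint can now be shortened.** For each value of $z^i$, apply Lemma 2.2 to the conditional law of $g$. Given $z^i$, the function $g$ depends only on $U$. The lemma therefore yields a coarser partition satisfying (2.1) under the posterior. There are finitely many partitions, and (2.1) is a Borel condition on the posterior weights. Taking the first admissible partition in a fixed order makes the choice measurable.

We obtain a hint $V$ at time $i$ of length at most $k+2$. Since $V$ is a function of $(U,z^i)$, the Pythagorean identity gives
$$\mathbb E\|a-\mathbb E(a\mid V,z^i)\|^2=\mathbb E\|a-Ag\|^2+\mathbb E\|Ag-\mathbb E(Ag\mid V,z^i)\|^2 .$$
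By (2.1) and (4.1), the error of $V$ exceeds that of $U$ by at most $388(J+1)\varepsilon^2$.

**Step 3. Iteration.** Apply Lemma 2.2 to $f_\theta$ under the prior, with $k=2^J>m/2$. The $L^p$ diameter of $F$ is at most $2\sigma$, so $S\le8$. This gives a hint at time $0$ of length at most $2^J+2$ and error at most $36\varepsilon^2$.

Since $2k+2\le4k$, we may apply Steps 1 and 2 successively with $k=2^{J-1},\dots,2,1$. After these $J$ rounds we have a hint of length at most $3$, at a time no later than $Jb$.

Apply Step 1 once more with $k=1$, and then discard the hint. By the Pythagorean identity, Lemma 2.1(ii) and (4.1), this adds at most
$$\mathbb E\|A(g-f_0)\|^2\le16\big(1+96(J+1)\big)\varepsilon^2\le1552(J+1)\varepsilon^2$$
to the error. At most $(J+1)b\le m$ samples have been used. Hence
$$\mathbb E\|a-\mathbb E(a\mid z^m)\|^2\le\big(36+388J(J+1)+1552(J+1)\big)\varepsilon^2\le1600(J+1)^2\varepsilon^2 .$$
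Now let $\varepsilon$ decrease to $\varepsilon_m$. $\square$

For the lower bound, we let the noise depend on the regression function in such a way that most outputs equal $f_0(x)$ exactly. The sample then has too few possible values to identify a member of a large separated set.

**Proposition 4.2.** $\mathcal R_m\ge\varepsilon_m^2/(15360\log_2(2m))$.

*Proof.* Fix $f_0\in F$, $1\le k\le m$ and $0<\varepsilon<e_k(AF(f_0,t\sqrt k))$. A greedy choice gives $2^k+1$ functions $f_j\in F(f_0,t\sqrt k)$ whose images under $A$ are pairwise more than $\varepsilon$ apart. Put
$$\lambda^2=1536\log_2(2m),\qquad g_j=\frac{f_j-f_0}\lambda,\qquad\delta=\frac{t\sqrt k}\lambda,\qquad\eta=\frac{8\delta^2}{\sigma^2}=\frac{8k}{m\lambda^2}\le1 .$$
Then $f_0+g_j\in F$, $\|g_j\|_p\le\delta$ and $\|g_j\|_q\le\sigma/3$.

**Step 1. The distributions.** Write $g=g_j$ and $u=|g|/\delta$. Where $g=0$, let $y=f_0(x)$. Where $g\ne0$, put
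$$T=\delta\max\{u,\ u^{1-p}/\eta\}.$$
Considering the cases $u\ge\eta^{-1/p}$ and $u<\eta^{-1/p}$ shows that
$$T\ge\delta\eta^{-1/p}\ge\delta\eta^{-1/2}>\sigma/4 .$$
Round $T$ up to a multiple $\tau$ of $\sigma/4$, so that $|g|\le T\le\tau\le2T$. Given $x$, let
$$y=\begin{cases}f_0(x)+\tau(x)\operatorname{sign}g(x)&\text{with probability }|g(x)|/\tau(x),\\ f_0(x)&\text{otherwise.}\end{cases}$$
This distribution $\rho_j$ has regression function $f_0+g_j$. Since $1-p/2=p/q$,
$$\big[\mathbb E\big((y-f_0(x))^2\mid x\big)\big]^{1/2}=\sqrt{\tau|g|}\le\sqrt2\,|g|+\frac\sigma2\,u^{p/q}.$$
The $L^q$ norm of the right side is at most $(\sqrt2/3+1/2)\sigma<\sigma$. Thus $\|s_{\rho_j}\|_q\le\sigma$. We also have
$$\mathbb E(y-f_0(x))^2\le\sigma^2,\qquad\operatorname{Prob}\{y\ne f_0(x)\}\le\eta\int u^p\,d\mu\le\eta . \tag{4.2}$$

**Step 2. Counting samples.** Call a sample *regular* if the vector $(y_i-f_0(x_i))_{i\le m}$ has entries in $\frac\sigma4\mathbb Z\cap[-4\sigma\sqrt m,\,4\sigma\sqrt m]$, of which at most $128k/\lambda^2$ are nonzero. By (4.2) and Markov's inequality, the sample is regular with probability at least $7/8$ under each $\rho_j$. For fixed inputs, the number of regular samples is at most
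$$(1+32m^{3/2})^{128k/\lambda^2}\le(2m)^{768k/\lambda^2}=2^{k/2}.$$

Say that an estimator succeeds for $j$ if its value is within $\varepsilon/(2\lambda)$ of $A(f_0+g_j)$. On a given sample it succeeds for at most one $j$. The inputs have the same law for every $j$. So the probability of success under $\rho_j$, averaged over $j$, is at most
$$\frac18+\frac{2^{k/2}}{2^k+1}<\frac35 .$$
Therefore $\mathcal R_m\ge\frac25\cdot\varepsilon^2/(4\lambda^2)$. Take the supremum over $\varepsilon$, $k$ and $f_0$. $\square$

*Proof of Theorem 1.1.* Propositions 4.1 and 4.2 give the case $D=1$. For general $D$, replace $\lambda$ by $D\lambda$ in the proof of Proposition 4.2. For the upper bound, replace $\sigma$ by $D\sigma$. This enlarges the model and, by the inclusion in the proof of Lemma 2.1, multiplies $\varepsilon_m$ by at most $D$. $\square$

The estimator in Proposition 4.1 comes from a minimax theorem. For symmetric classes, including those of [18], there is a direct construction. It is a minimum distance method in the style of Yatracos [20] and Juditsky and Nemirovski [9].

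**Proposition 4.3.** *Suppose also that $q=2$ and $F=-F$, and let $\varepsilon>\varepsilon_m$. For $1\le j\le\log_4m$ there are sets $\mathcal T_j$, each of at most $2^{4^j}$ functions bounded by $1$, with the following property. Put*
$$\Delta_z(f)=\max_j\max_{h\in\mathcal T_j}2^{-j}\Big|\int fh\,d\mu-\frac1m\sum_{i=1}^my_ih(x_i)\Big| .$$
*Every measurable choice of $f_z\in F$ with $\Delta_z(f_z)\le\inf_F\Delta_z+t$ satisfies*
$$\mathbb E\|A(f_z-f_\rho)\|^2\le C\varepsilon^2\log_2^2(2m)$$
*for all $\rho$ in the definition of $\mathcal R_m$. The constant $C$ is absolute.*

The proof is in the Appendix.

## 5 Learning rates

In this section $A=I$ and $m\ge2$. Constants may depend on the class but not on $m$. We write $\approx$ for equality up to constants and powers of $\log m$. Entropy numbers in the uniform norm are denoted by $e_k(S;L^\infty)$.

We first compare what $L^2$ covering numbers and uniform covering numbers guarantee under (1.1). Under Gaussian noise, both hypotheses below give the rate $m^{-2/(\alpha+2)}$.

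**Corollary 5.1.** *Let $q=2$, $\sigma=1$ and $\alpha>0$. Let $F$ be a convex class of functions bounded by $1$.*

*(i) If $e_k(F)\le Ck^{-1/\alpha}$ for all $k\ge1$, then $\mathcal R_m\le C'm^{-2/(\alpha+4)}\log^2m$.*

*(ii) If $e_k(F;L^\infty)\le Ck^{-1/\alpha}$ for all $k\ge1$, then $\mathcal R_m\le C'\max\{m^{-1/2},m^{-2/(\alpha+2)}\}\log^2m$.*

*Proof.* We use $\|g\|_2^2\le\|g\|_1\|g\|_\infty$. In case (i), the square of the $k$-th term of (1.2) is at most $\min\{2\sqrt{k/m},\,C^2k^{-2/\alpha}\}$. In case (ii), intersect the neighborhood with each ball of a uniform cover. Each piece has squared $L^2$ diameter at most a constant times $k^{-1/\alpha}\min\{\sqrt{k/m},\,k^{-1/\alpha}\}$. Maximize over $k$ and apply Theorem 1.1. $\square$

**Corollary 5.2.** *Let $d\ge2$, $\sigma=1$ and $2\le q\le\infty$. Let $\mu$ be uniform on $[0,1]^d$, and let $F$ consist of the functions with values in $[0,1]$ that are nondecreasing in each variable. Then*
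$$\mathcal R_m\approx m^{-1/(d+2/q)}.$$

*Proof.* Gao and Wellner [6] proved that the logarithm of the $L^2$ covering number of $F$ at radius $r$ is $O(r^{-2(d-1)})$, with an extra power of $\log(1/r)$ when $d=2$. Also $\|f-f_0\|_2^2\le\|f-f_0\|_p^p$ on $F$. So, up to logarithmic factors, the square of the $k$-th term of (1.2) is at most
$$\min\{(k/m)^{p/2},\ Ck^{-1/(d-1)}\}\le C'm^{-1/(d+2/q)} .$$

For the converse, let $n=\lceil(dm)^{1/(d+2/q)}\rceil$. Divide $[0,1]^d$ into $n^d$ equal cubes, and group them into levels by the sum of their indices. Some level contains $k$ cubes with $n^{d-1}/d\le k\le n^{d-1}$. For large $m$ we have $k\le m$.

Consider the functions that equal $0$ below this level, equal $1$ above it, and take an arbitrary constant value in $[0,1]$ on each of its cubes. They belong to $F$. Their $L^p$ diameter is at most $n^{-1/p}\le\sqrt{k/m}$. In $L^2$ they form a $k$-dimensional cube of side $n^{-d/2}$. Comparing volumes shows that its $k$-th entropy number is at least $c\sqrt k\,n^{-d/2}$. Thus $\varepsilon_m^2\ge c'/n$, and Theorem 1.1 applies. $\square$

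Taking $q=2$ and $d\ge3$ shows that the exponent in Corollary 5.1(i) is attained for $\alpha=2(d-1)$. In this example the decisive index $k$ is a power of $m$. In the next one it is $k=1$.

**Corollary 5.3.** *Let $q=2$ and $\sigma=2$, and let $\mu$ be uniform on the unit ball of $\mathbb R^d$. Let $F$ be the uniformly closed convex hull of the units $\pm(\langle\omega,x\rangle-b)_+$ with $|\omega|=1$ and $|b|\le1$. Then*
$$\mathcal R_m\approx m^{-(d+2)/(2d+2)}.$$

The proof is in the Appendix. Corollaries 5.2 and 5.3 establish Claim 1.

## Appendix: Proofs

**Proof of Proposition 3.1.** Let
$$h(x)^2=\sum_y\big(\sqrt{\rho(y|x)}-\sqrt{\rho'(y|x)}\big)^2 .$$
The squared Hellinger distance is at most the relative entropy, so $\|h\|_2^2\le\mathrm{KL}(\rho\|\rho')$. Factor $\rho(y|x)-\rho'(y|x)$ as a difference of squares and apply the Cauchy–Schwarz inequality. This gives
$$|f_\rho(x)-f_{\rho'}(x)|\le h(x)\sqrt{2v_\rho(x)+2v_{\rho'}(x)} .$$
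The last factor has $L^q$ norm at most $\sqrt{12}\,\sigma$. Now apply Hölder's inequality with $1/p=1/2+1/q$. $\square$

**Proof of Proposition 3.2.** We use Fan's minimax theorem [5] in the following form. Let $\mathcal D$ be a compact convex set and $\Pi$ a convex set. If a real function $\Phi(\hat a,\pi)$ is convex and lower semicontinuous in $\hat a\in\mathcal D$ and affine in $\pi\in\Pi$, then $\min_{\mathcal D}\sup_\Pi\Phi=\sup_\Pi\min_{\mathcal D}\Phi$.

Let $\nu$ be the product of $\mu$ with a probability measure that charges every point of $\sigma\mathbb Z$. It dominates every member of $\mathcal Q$. Let $\mathcal D$ consist of the elements of $L^2(\nu^m;\mathcal G)$ with values in the closure of $A(F)$. This set is closed, bounded and convex, hence weakly compact.

The risk under each $\rho\in\mathcal Q$ is convex on $\mathcal D$. It is lower semicontinuous in norm by Fatou's lemma, and therefore weakly lower semicontinuous. For a finitely supported prior, the posterior mean lies in $\mathcal D$ and minimizes the average risk. So some $\hat a\in\mathcal D$ has risk at most the stated supremum under every $\rho\in\mathcal Q$.

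Now let $\rho$ be any distribution in the definition of $\mathcal R_m$. Replace each output by $\tilde y=\sigma\lfloor y/\sigma+\xi\rfloor$, with independent $\xi$ uniform on $[0,1)$. Then
$$\mathbb E(\tilde y\mid x)=f_\rho(x),\qquad\mathbb E(\tilde y^2\mid x)\le f_\rho(x)^2+s_\rho(x)^2+\sigma^2/4 .$$
Hence the law of $(x,\tilde y)$ lies in $\mathcal Q$. Apply $\hat a$ to the rounded sample and average over the rounding. By Jensen's inequality, averaging does not increase the risk. $\square$

**Proof of Proposition 4.3.** Let $J=\lfloor\log_4m\rfloor$ and $F_j=F(0,2^jt)$ for $0\le j\le J$. Then $F/2\subset F_J$. Empty maxima are read as $0$.

For $j\ge1$, cover $AF_j$ by at most $2^{4^j}$ closed balls of radius $\varepsilon$. For each center $c$, let $c'$ be the nearest point of the closure of $AF_{j-1}$. The convex set
$$G_{j,c}=\{f\in F:\langle Af-c',\,c-c'\rangle>0\}$$
misses $F_{j-1}$, so it misses the $L^1$ ball of radius $2^{j-1}t$ about $0$. By the Hahn–Banach theorem, there is $h$ with $|h|\le1$ and $\int fh\,d\mu\ge2^{j-1}t$ on $G_{j,c}$. Let $\mathcal T_j$ consist of these functions, and put
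$$[g]=\max_j\max_{h\in\mathcal T_j}2^{-j}\Big|\int gh\,d\mu\Big| .$$

Suppose $g\in F_J$ and $[g]<t/2$. Then $g$ lies in no $G_{j,c}$, so $\|Ag-c'\|\le\|Ag-c\|$ for every center $c$. Consequently
$$\operatorname{dist}(Ag,AF_{j-1})\le\operatorname{dist}(Ag,AF_j)+\varepsilon .$$
Summing over $j$ and using Lemma 2.1(ii) on $F_0$ gives $\|Ag\|\le(J+4)\varepsilon$. For $g\in2F$, apply this to $g/(4+2[g]/t)$ to obtain
$$\|Ag\|\le(J+4)\,\varepsilon\,(4+2[g]/t).$$
Since $[f_z-f_\rho]\le2\Delta_z(f_\rho)+t$, it remains to show that $\mathbb E\Delta_z(f_\rho)^2\le Ct^2$.

By symmetrization, $\mathbb E\Delta_z(f_\rho)^2\le4\,\mathbb EW^2$, where
$$W=\max_j\max_{h\in\mathcal T_j}2^{-j}\Big|\frac1m\sum_i\xi_iy_ih(x_i)\Big|$$
and the $\xi_i$ are independent fair signs. Put $B^2=m^{-2}\sum_iy_i^2$. For $u\ge2$, Hoeffding's inequality gives
$$\operatorname{Prob}\{W>uB\mid z\}\le\sum_{j\ge1}2\cdot2^{4^j}e^{-4^ju^2/2}\le4e^{-u^2}.$$
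Hence $\mathbb EW^2\le C\,\mathbb EB^2\le2Ct^2$. $\square$

**Proof of Corollary 5.3.** Put $w=m^{-1/(2d+2)}$. By Theorem 1.1 it suffices to show that $\varepsilon_m^2\approx w^{d+2}$.

*Lower estimate.* Let $\chi\ge0$ be smooth, nonzero and supported in $[1,2]$. Set $\psi(s)=\int\chi(r)\cos(rs)\,dr$, and let $\varphi(x)$ be the average of $\psi(\langle\omega,x\rangle)$ over unit vectors $\omega$. The Fourier transform of $\varphi$ is a multiple of $\chi(|\xi|)|\xi|^{1-d}$. So $\varphi$ is a Schwartz function, and $\varphi(0)>0$.

For $u(s)=w\psi(s/w)$, the quantities $\sup|u|$, $\sup|u'|$ and $\int|u''|$ are bounded independently of $w$. On $[-1,1]$,
$$u(s)=u(-1)+u'(-1)(s+1)+\int_{-1}^1(s-b)_+\,u''(b)\,db .$$
The constant $1$ lies in $F$, being the average of two units with $b=-1$. It follows that $g=c\,w\varphi(\cdot/w)\in F$ for a fixed $c>0$. We have $\|g\|_1\le Cw^{d+1}=C/\sqrt m$ and $\|g\|_2^2\ge c'w^{d+2}$. Lemma 2.1(ii) gives $\varepsilon_m^2\ge c''w^{d+2}$.

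*Upper estimate.* Partition the ball into the Voronoi cells of a maximal $w$-separated set. There are at most $Cw^{-d}$ cells, each of diameter at most $2w$ and measure at least $cw^d$. Let $P$ average over cells. Fix $f_0\in F$ and $k\le m$, and put $\delta=2\sqrt{k/m}$, $S=F(f_0,\delta)$ and $l=\lfloor k/2\rfloor$. We cover $PS$ and $(I-P)S$ by Maurey's method [15], which approximates a convex combination by an average of $r$ randomly drawn terms.

The set $P(S-f_0)$ lies in the convex hull of the functions $\pm\delta\,\mathbf 1_Q/\mu(Q)$, where $Q$ is a cell. These have $L^2$ norm at most $C\delta w^{-d/2}$. Averages of $r$ of them approximate the hull within $C\delta w^{-d/2}/\sqrt r$, and there are at most $m^{Cr}$ such averages. Take $r$ to be the integer part of a small constant times $l/\log m$, using the zero function if $r=0$. This gives
$$e_l(PS)^2\le C\delta^2w^{-d}\,\frac{\log m}k\le C'w^{d+2}\log m .$$

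Under $I-P$, each unit becomes a function that is bounded by $2w$ and is $1$-Lipschitz on each cell. At a uniform cost of $C/m$, we may keep only $m^C$ units and test the uniform norm at only $m^C$ points. By Hoeffding's inequality, averages of $r$ units approximate at all these points within $Cw\sqrt{(\log m)/r}$. Choosing $r$ as before gives
$$e_l\big((I-P)F;L^\infty\big)\le Cw\,\frac{\log m}{\sqrt k}.$$
The $L^1$ diameter of $(I-P)S$ is at most $4\delta$. From $\|g\|_2^2\le\|g\|_1\|g\|_\infty$ we get
$$e_l\big((I-P)S\big)^2\le C\delta w\,\frac{\log m}{\sqrt k}\le C'w^{d+2}\log m .$$
Finally, $e_k(S)\le e_l(PS)+e_l((I-P)S)$. $\square$
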